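# BEYOND NONDEGENERACY IN ROBUST PEAK-COST CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how quickly a stationary policy can be optimized under a robust peak-cost constraint. The existing guarantee applies a proximal point method to a max-type surrogate. Under nondegeneracy and coverage hypotheses, it needs $\mathcal O(\epsilon^{-3})$ iterations from a safe start and $\mathcal O(\epsilon^{-4})$ otherwise. We first show that, for all the usual uncertainty sets and a fixed problem size, the same method under the same hypotheses needs only $\mathcal O(\epsilon^{-2})$ iterations from any start, and that this exponent is tight. We then give a method that needs $\mathcal O(\log(1/\epsilon))$ iterations, has only feasible iterates, and uses neither hypothesis. It approximates the price of safety within the factor $H=1/(1-\gamma)$. When all states are visited, this price is zero on every instance where the earlier theorem certifies convergence, so our method converges linearly to the global optimum there. Finally, we answer the main open question of the earlier work: the surrogate has spurious local minima where its two terms tie. Moreover, beating the factor $H$ is NP-hard, even with known dynamics.

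## 1 INTRODUCTION

In many control tasks one severe event makes a trajectory unsafe, however benign the remaining steps are. Reachability-constrained reinforcement learning (RCRL) models this through a non-additive peak-cost value (Yu et al., 2022). Its robust version imposes the constraint for every transition model in an uncertainty set. Because the problem can have a duality gap, Mukhopadhyay et al. (2026) proposed minimizing the larger of the scaled objective and the constraint violation.

Anonymous (2027), cited below as [BL], gave the first convergence analysis of this surrogate. Theorem 3 of [BL] proves global optimality when a coverage coefficient $C$ is finite and a selected iterate is *nondegenerate*, meaning that all active pieces of the surrogate have the same gradient. [BL] asks whether its rate can be improved, and whether spurious stationary points occur at the *kink*, where the reward and constraint terms are equal. We settle both questions for the same problem and the same stationary policy class.

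**Our contributions.**

- **The exact exponent of the proximal method.** The iterates have total length bounded independently of the penalty parameter. This lowers both rates of [BL] to $\epsilon^{-2}$, with a matching lower bound (Theorem 1).
- **Logarithmically many iterations.** A bisection method has a guarantee on every rectangular instance, including those with a binding constraint (Theorem 2). It is globally optimal where [BL] certifies convergence and all states are visited (Proposition 1). For binding constraints, it gives global optimality in polynomially many iterations if the optimal reward value lies in a linear class of fixed dimension (Corollary 1).
- **Matching limits.** A four-state example traps the proximal method at the kink (Proposition 2). The approximation factor of Theorem 2 is optimal unless P = NP (Theorem 3).

| Result | Hypotheses | Iterations (safe / arbitrary start) | Suboptimality | Violation |
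|---|---|---|---|---|
| [BL], Theorem 3 | nondegeneracy, $C<\infty$ | $\epsilon^{-3}$ / $\epsilon^{-4}$ | $\epsilon$ | $\mathcal O(\epsilon)$ |
| Theorem 1 | the same, definable uncertainty | $\epsilon^{-2}$ in both cases, tight | $\epsilon$ | $\mathcal O(\epsilon)$ |
| Theorem 2 | rectangular uncertainty | $\log(H/\epsilon)$ in both cases | $\epsilon+H\Lambda$ | $0$ |

Here $\Lambda$ is the price of safety, defined in (3). All rows assume exact subproblem solutions. Theorem 2 also covers inexact ones.

## 2 RELATED WORK

**Peak-Cost and Robust Constrained MDPs.** The surrogate originates with Ganguly et al. (2025), who treat additive constraints. For such constraints, Ganguly & Ghosh (2025) show that Markov policies can be suboptimal and augment the state. Kitamura et al. (2026) exhibit spurious minima in non-rectangular robust MDPs and prove that robust constrained MDPs are NP-hard. Gan & Mandal (2026) prove hardness of approximation for stationary policies under subprocess constraints. Our negative results concern the peak-cost constraint, need no model uncertainty, and identify the exact approximation factor.

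**Statewise Restrictions.** Wray et al. (2015) discard actions whose advantage exceeds a slack and bound the total loss by $H$ times that slack. Chow et al. (2018) run dynamic programming over action distributions that satisfy a Lyapunov inequality. Our algorithm builds on both ideas. The inequality certifies the reward, and dynamic programming handles the peak cost. What we add is a comparison with every feasible policy and a proof that the resulting factor is optimal.

**Length of Descent Trajectories.** Attouch & Bolte (2009) prove finite length of proximal sequences under a Łojasiewicz inequality. Josz (2023) derives gradient rates from length bounds that are uniform over initial points. We need uniformity over the objective too, since the surrogate changes with $\epsilon$. We adapt the talweg argument of D'Acunto & Kurdyka (2021) for gradient flows of definable families; see also Bolte et al. (2010).

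## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Robust Peak-Cost Problem.** Let $\ell=-r$ be the loss, $c$ the cost, $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. Policies lie in $\Pi=\prod_{s\in\mathcal S}\Delta(\mathcal A)$, and $\pi_s=\pi(\cdot\mid s)$. For a kernel $P$, the reward value $u^{\pi,P}$ and the peak value $v^{\pi,P}$ are the unique solutions of

$$u(s)=\langle\pi_s,(\ell+\gamma Pu)(s,\cdot)\rangle,\qquad v(s)=\big\langle\pi_s,\big((1-\gamma)c+\gamma\max\{c,Pv\}\big)(s,\cdot)\big\rangle .$$

Given an initial distribution $d_0$ and initial states $\mathcal S_0$, the problem is

$$\min_{\pi\in\Pi}\ J(\pi):=\max_{P\in\mathcal P}d_0^\top u^{\pi,P}\quad\text{s.t.}\quad W(\pi):=\max_{P\in\mathcal P,\ s\in\mathcal S_0}v^{\pi,P}(s)\le b. \tag{1}$$

**Assumption 1.** *The sets $\mathcal S,\mathcal A$ are finite, $\ell,c\in[0,1]$, $\mathcal P$ is nonempty and compact, and (1) is feasible.*

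This assumption holds throughout, and $\epsilon\in(0,1/4]$. Let $\pi^\star$ solve (1), with value $J^\star$. A policy is *$\epsilon$-optimal* if $J\le J^\star+\epsilon$ and *$\epsilon$-safe* if $W\le b+\epsilon$. Vector inequalities are entrywise, and scalars are added entrywise.

**Surrogate and Proximal Method.** For $\beta=H/\epsilon$ and $\omega=2\gamma|\mathcal A|H^3$, [BL] studies

$$F_\beta=\max\{J/\beta,\ W-b\},\qquad \pi^{t+1}\in\arg\min_{\pi\in\Pi}\big\{F_\beta(\pi)+\omega\|\pi-\pi^t\|_2^2\big\}. \tag{2}$$

We write $\delta_t=\|\pi^{t+1}-\pi^t\|_2$ and $\Delta_0=F_\beta(\pi^0)$.

The surrogate is the maximum of smooth *branches* $\psi_j$. Each is specified by a cost, a substochastic kernel, and an initial distribution.

- A reward branch is the value of $(\ell/\beta,\ \gamma P,\ d_0)$, where $P\in\mathcal P$.
- A peak branch is the value of $((1-\gamma\sigma)c,\ \gamma\sigma P,\ \mathbf e_{s_0})$ minus $b$, where $P\in\mathcal P$, $\sigma\in\{0,1\}^{\mathcal S\times\mathcal A}$, and $s_0\in\mathcal S_0$.

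A branch is *active* at $\pi$ if $\psi_j(\pi)=F_\beta(\pi)$. The point is *nondegenerate* if all active branches share a gradient $\nabla F_\beta(\pi)$. In that case put $\mathcal G(\pi)=\max_{\pi'\in\Pi}\langle\pi-\pi',\nabla F_\beta(\pi)\rangle$.

Let $d_{\pi,j}$ be the unnormalized state occupancy of branch $j$. Let $C_j(\pi)$ be the least constant with $d_{\pi^\star,j}\le C_j(\pi)d_{\pi,j}$, or $\infty$ if none exists. The coverage coefficient of [BL] is

$$C=\sup_{\pi\text{ nondegenerate}}\ \min_{j\text{ active at }\pi}C_j(\pi).$$

**Rectangular Sets and the Price of Safety.** The robust model of [BL] is rectangular: $\mathcal P=\bigotimes_{s,a}\mathcal P_{s,a}$. For such sets define, at each $(s,a)$,

$$Q_ru=\ell+\gamma\max_{p\in\mathcal P_{s,a}}p^\top u,\qquad Q_cv=(1-\gamma)c+\gamma\max\Big\{c,\max_{p\in\mathcal P_{s,a}}p^\top v\Big\}.$$

Averaging over $\pi_s$ gives monotone $\gamma$-contractions $\mathcal T_r^\pi,\mathcal T_c^\pi$. Their fixed points $u^\pi\in[0,H]^{\mathcal S}$ and $v^\pi\in[0,1]^{\mathcal S}$ are continuous in $\pi$. Choosing a maximizing row at each $(s,a)$ shows that $J(\pi)=d_0^\top u^\pi$ and $W(\pi)=\max_{\mathcal S_0}v^\pi$.

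The unconstrained optimal value $u^\circ$ is the fixed point of $u\mapsto\min_aQ_ru(\cdot,a)$. It satisfies $u^\circ\le u^\pi$ for all $\pi$, with equality for some $\pi^\circ$ (Iyengar, 2005). The *price of safety* is

$$\Lambda=\min\{\|u^\pi-u^\circ\|_\infty:\ \pi\in\Pi,\ W(\pi)\le b\}. \tag{3}$$

## 4 THEORETICAL RESULTS: CONVERGENCE GUARANTEES

**The Proximal Method.** Our first result uses a mild condition on how the uncertainty set is described.

**Assumption 2.** *$\mathcal P$ belongs to a family $(\mathcal P_\theta)$ of nonempty compact sets such that $\{(\theta,P):P\in\mathcal P_\theta\}$ is definable in an o-minimal expansion of the real field.*

Every semialgebraic family qualifies. This includes total variation, $\chi^2$ and Wasserstein balls, and the linear-feature integral probability metric balls of [BL]. KL balls also qualify (Wilkie, 1996). Centers, radii and features may all be part of $\theta$.

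**Theorem 1** (Exact exponent). *Run (2) from any $\pi^0\in\Pi$, and suppose $C<\infty$.*

*(a) Under Assumption 2, $\sum_{t\ge0}\delta_t\le L$, where $L$ depends only on $|\mathcal S|$, $|\mathcal A|$ and the family $(\mathcal P_\theta)$. Let $\bar t$ minimize $\delta_t$ over $t<T$, and suppose $\pi^{\bar t+1}$ is nondegenerate. Then for all $t>\bar t$,*

$$J(\pi^t)\le J^\star+\beta E_T,\qquad W(\pi^t)-b\le\min\{\Delta_0,\ J^\star/\beta+E_T\},$$

*where*

$$E_T=2C\sqrt{2|\mathcal S|}\,\min\Big\{\sqrt{\omega\Delta_0/T},\ \omega L/T\Big\}.$$

*In particular, $T=\mathcal O(\gamma CL\sqrt{|\mathcal S|}\,|\mathcal A|H^4\epsilon^{-2})$ suffices for an $\epsilon$-optimal and $2\epsilon$-safe output.*

*(b) Without Assumption 2, at most $1+(1+8C^2|\mathcal S|\omega)H\epsilon^{-2}$ of the nondegenerate iterates $\pi^t$, $t\ge1$, fail to be $\epsilon$-optimal and $2\epsilon$-safe.*

*(c) For every $\gamma$ and $\epsilon$, there is a one-state instance with $C=1$, a safe start and only nondegenerate points, on which $\epsilon$-optimality takes at least $3\gamma H^4\epsilon^{-2}$ iterations.*

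The proof is in Appendix A.3. The first term in $E_T$ is the bound of [BL], and the second is new. Part (c) matches part (a) in both $\epsilon$ and $H$. The constant $L$ is not explicit and may grow rapidly with the problem size. Part (b) has polynomial constants, but it applies only when nondegeneracy occurs often.

**Slack Bisection.** The peak cost can be minimized by dynamic programming over any product of statewise constraints. We therefore express the reward requirement in that form. Given a *reference* $\bar u\in[0,H]^{\mathcal S}$ and a slack $\eta\in\mathbb R$, let

$$D_\eta(s)=\{q\in\Delta(\mathcal A):\langle q,Q_r\bar u(s,\cdot)\rangle\le\bar u(s)+\eta\},\qquad \Pi_\eta=\prod_sD_\eta(s).$$

> **Algorithm 1.** Input: a reference $\bar u$ and a number of sweeps $K\in\{1,2,\dots,\infty\}$.
>
> **Test($\eta$).** Reject if $\Pi_\eta$ is empty. Otherwise set $v_0=\mathbf 1$ and compute
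> $$v_k(s)=\min_{q\in D_\eta(s)}\langle q,Q_cv_{k-1}(s,\cdot)\rangle,\qquad k=1,\dots,K.$$
> Let $\pi_\eta$ consist of the minimizers in the last sweep. Accept if $\max_{\mathcal S_0}v_K\le b+\gamma^K$, and reject otherwise. For $K=\infty$, use the fixed point, its minimizers, and $\gamma^\infty=0$.
>
> **Initialize.** Set $\eta_-=-H$ and $\eta_+=H$. Run Test($H$) and set $\hat\pi^0=\pi_H$.
>
> **Iteration $t\ge1$.** Test the midpoint of $[\eta_-,\eta_+]$. It replaces $\eta_+$ if accepted and $\eta_-$ otherwise. Set $\hat\pi^t=\pi_{\eta_+}$.

Write $\operatorname{sp}(x)=\max_sx(s)-\min_sx(s)$.

**Theorem 2** (Linear convergence without nondegeneracy). *Let $\mathcal P$ be rectangular. For every $t\ge0$ and every feasible $\pi$,*

$$W(\hat\pi^t)\le b+\gamma^K,\qquad u^{\hat\pi^t}\le u^\pi+H\operatorname{sp}(u^\pi-\bar u)+2^{1-t}H^2. \tag{4}$$

*If $u^\circ-\epsilon/(2H)\le\bar u\le u^\circ$ and $T=\lceil\log_2(4H^2/\epsilon)\rceil$, then*

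$$\|u^{\hat\pi^T}-u^\circ\|_\infty\le H\Lambda+\epsilon,\qquad\text{and hence}\qquad J(\hat\pi^T)\le J^\star+H\Lambda+\epsilon. \tag{5}$$

The proof is in Appendix A.4. The iteration count does not involve $|\mathcal S|$, $|\mathcal A|$ or $C$, and no safe start or Slater condition is needed.

To compare (5) with [BL], let $\kappa$ be the minimum of $d_{\pi,j}(s)$ over policies, reward branches and states. We have $\kappa\ge\min_sd_0(s)$. Thus $\kappa>0$ whenever $d_0$ has full support, which is the condition [BL] uses to bound the coverage of reward branches.

**Proposition 1** (Nondegeneracy forces a vanishing price). *Let $\mathcal P$ be rectangular and $\kappa>0$. Suppose $C<\infty$, $\pi$ is nondegenerate, and $C\mathcal G(\pi)\le\epsilon/\beta$. Then*

$$W(\pi)\le b+2\epsilon,\qquad \|u^\pi-u^\circ\|_\infty\le H\epsilon/\kappa .$$

*If such points exist for arbitrarily small $\epsilon$, then $\Lambda=0$.*

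Whenever Theorem 3 of [BL] certifies accuracy $\epsilon$, its selected iterate is such a point (Lemma 1(iii)). So if $\kappa>0$ and that theorem certifies arbitrary accuracy, Algorithm 1 with exact tests returns an **exactly feasible, $\epsilon$-optimal policy in $\lceil\log_2(4H^2/\epsilon)\rceil$ iterations**. If the theorem applies at only one accuracy $\epsilon$, running Algorithm 1 with threshold $b+2\epsilon$ still gives suboptimality at most $(1+H^2/\kappa)\epsilon$.

When safety has a positive price, (4) rewards a better reference. Searching over linear critics gives the following.

**Corollary 1** (Binding constraints). *Let $\mathcal P$ be rectangular, and let $\Psi\in\mathbb R^{\mathcal S\times d}$ have first column $\mathbf 1$. Put*

$$\mathcal V=\{\Psi w:w\in\mathbb R^d\}\cap[0,H]^{\mathcal S},\qquad \epsilon_{\rm app}=\min_{u\in\mathcal V}\operatorname{sp}(u^{\pi^\star}-u).$$

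*At most $(1+4H^2/\epsilon)^{d-1}$ runs of Algorithm 1, each of $\lceil\log_2(4H^2/\epsilon)\rceil$ iterations, give a policy with $W\le b+\gamma^K$ and $J\le J^\star+H\epsilon_{\rm app}+\epsilon$.*

Only the reward value of one optimal policy has to be approximated. Nothing is assumed about its peak value.

**Practical instantiation.** A sweep consists of one robust backup per state–action pair and one linear program per state. That program has a solution supported on at most two actions. Taking $K=\lceil H\ln(1/\epsilon)\rceil$ makes every iterate $\epsilon$-safe. The reference in (5) is produced by $\lceil H\ln(2H^2/\epsilon)\rceil$ sweeps of robust value iteration from zero. The total work is therefore $\mathcal O(H\log^2(H/\epsilon))$ sweeps.

## 5 LIMITS AT THE KINK

**Proposition 2** (Spurious minima). *There is an instance with four states, two actions, known dynamics and $C\le3/2$ such that the following holds for every $\beta\ge200$. The surrogate has a local minimizer on the kink that is not a global minimizer. From a certain feasible start, (2) satisfies $J(\pi^t)\ge J^\star+0.06$ for all $t$.*

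Gradient domination therefore fails at the kink for every finite constant. The next result shows that no efficient algorithm avoids the difficulty.

**Theorem 3** (The factor $H$ is optimal). *Fix a rational $\gamma\in(0,1)$ and $\lambda\in[1,H)$. There are constants $\epsilon_0>0$ and $C_0<\infty$ such that, unless P = NP, no polynomial-time algorithm always returns an $\epsilon_0$-safe $\pi\in\Pi$ with*

$$\|u^\pi-u^\circ\|_\infty\le\lambda\Lambda+\epsilon_0 .$$

*The same is true with the requirement $J(\pi)\le J^\star+\epsilon_0$ instead. Both statements hold on strictly feasible instances with known dynamics, three actions, $\kappa>0$, and $C\le C_0$ for every $\beta$.*

Both proofs are in Appendix B. For fixed $\gamma$ and $\epsilon_0$, Algorithm 1 attains $\lambda=H$ with a constant number of sweeps, so the threshold is exact.

## 6 CONCLUSION AND FUTURE WORK

The proximal method has worst-case accuracy exponent two, and slack bisection needs only logarithmically many iterations. An efficient, unconditional guarantee of global optimality is impossible for stationary policies unless P = NP. What can be guaranteed is a factor-$H$ approximation of the price of safety, and no smaller factor.

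Like the theory in [BL], our results concern planning in finite models. Sample-based versions remain open, as does the true growth of $L$ with the number of states.

# A PROOFS OF THE CONVERGENCE RESULTS

## A.1 Branches and proximal steps

The following facts are due to [BL, Appendix D], which builds on Agarwal et al. (2020). We include a short proof. Let $Q_{\pi,j}$ be the action value of branch $j$, and set

$$h_j(s)=\langle\pi_s,Q_{\pi,j}(s,\cdot)\rangle-\min_aQ_{\pi,j}(s,a)\ge0 .$$

**Lemma 1.**

*(i) $F_\beta=\max_j\psi_j$, and $F_\beta$ is Lipschitz on $\Pi$.*

*(ii) If $\pi$ is nondegenerate and $j$ is active, then $\mathcal G(\pi)=\sum_sd_{\pi,j}(s)h_j(s)$. If also $C_j(\pi)<\infty$, then $F_\beta(\pi)\le\psi_j(\pi^\star)+C_j(\pi)\mathcal G(\pi)$. Consequently $F_\beta(\pi)\le J^\star/\beta+C\mathcal G(\pi)$ when $C<\infty$.*

*(iii) $F_\beta(\pi^{t+1})+\omega\delta_t^2\le F_\beta(\pi^t)$. If $\pi^{t+1}$ is nondegenerate, then $\mathcal G(\pi^{t+1})\le2\omega\sqrt{2|\mathcal S|}\,\delta_t$.*

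*Proof.* Since $\max\{c,x\}=\max_{\sigma\in\{0,1\}}[(1-\sigma)c+\sigma x]$, the peak operator for a fixed $P$ is the maximum of the branch operators. By monotonicity, its fixed point dominates every branch value. Equality holds for the $\sigma$ that selects the larger argument at the fixed point. Hence $F_\beta=\max_j\psi_j$.

For a branch with cost $g$, kernel $\Gamma$ and value vector $V_\pi$,

$$V_\pi-V_{\pi'}=(I-\Gamma_{\pi'})^{-1}(V_\pi-g_{\pi'}-\Gamma_{\pi'}V_\pi).$$

Therefore

$$\psi_j(\pi)-\psi_j(\pi')=\sum_sd_{\pi',j}(s)\langle\pi_s-\pi'_s,Q_{\pi,j}(s,\cdot)\rangle. \tag{6}$$

This identity holds on a neighborhood of $\Pi$, so the gradient has entries $d_{\pi,j}(s)Q_{\pi,j}(s,a)$. These are uniformly bounded on $\Pi$, which completes (i).

Maximizing state by state gives the formula for $\mathcal G$. With $\pi'=\pi^\star$, the right side of (6) is at most $\sum_sd_{\pi^\star,j}(s)h_j(s)\le C_j(\pi)\mathcal G(\pi)$. The active set is compact and $C_j(\pi)$ is lower semicontinuous in $j$, so some active $j$ has $C_j(\pi)\le C$. Together with $\psi_j(\pi^\star)\le F_\beta(\pi^\star)=J^\star/\beta$, this proves (ii).

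Comparing with $\pi^t$ in (2) gives the descent inequality. At a nondegenerate point, Danskin's theorem shows that directional derivatives of $F_\beta$ are given by $\nabla F_\beta$. Optimality in (2) then gives, for all $\pi'\in\Pi$,

$$\langle\nabla F_\beta(\pi^{t+1})+2\omega(\pi^{t+1}-\pi^t),\ \pi'-\pi^{t+1}\rangle\ge0 .$$

Now use $\operatorname{diam}\Pi\le\sqrt{2|\mathcal S|}$. □

## A.2 A uniform length bound

We use three standard facts about o-minimal expansions of the real field (van den Dries, 1998, Chapters 1, 3, 6 and 7).

1. Sets described by first-order formulas over definable sets are definable.
2. A definable family of nonempty sets has a definable selection.
3. For a definable family of real functions on intervals, there is a single $N$ with the following property. Removing at most $N$ points from each domain leaves open intervals on which the function is $C^1$ and either constant or strictly monotone. This is the monotonicity theorem combined with uniform finiteness.

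**Lemma 2.** *Let $X\subset[0,1]^n$ be compact, convex and definable, and let $(f_z)$ be a definable family of Lipschitz functions on $X$. There is $L<\infty$ such that, for every $z$ and $\omega>0$, every sequence in $X$ with*

$$x_{t+1}\in\arg\min_{x\in X}\{f_z(x)+\omega\|x-x_t\|^2\}$$

*satisfies $\sum_t\|x_{t+1}-x_t\|\le L$.*

*Proof.* We may assume $X$ is not a point. We suppress $z$ and define the slope

$$|\nabla f|(x)=\limsup_{X\ni y\to x,\ y\ne x}\frac{(f(x)-f(y))_+}{\|x-y\|}<\infty .$$

*Step 1: a curve through points of nearly least slope.* For $\tau>0$ and $r$ in the interval $I=f(X)$, put

$$\varphi(r)=\tau+\inf\{|\nabla f|(x):f(x)=r\}.$$

By facts 1 and 2, there is $\xi(r)\in X$, definable jointly in $(z,\tau,r)$, with $f(\xi(r))=r$ and $|\nabla f|(\xi(r))\le\varphi(r)$.

Apply fact 3 to $\varphi$ and to each coordinate of $\xi$. We obtain a set $Z\subset I$ containing the endpoints of $I$, with $|Z|\le N$ and $N$ independent of $(z,\tau)$. All these functions are $C^1$ and monotone on each component of $I\setminus Z$.

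*Step 2: an integral bound.* For $r\in I\setminus Z$ and $r'\uparrow r$,

$$r-r'=f(\xi(r))-f(\xi(r'))\le(\varphi(r)+o(1))\,\|\xi(r)-\xi(r')\| .$$

Thus $1/\varphi(r)\le\|\xi'(r)\|$. On one component, each coordinate of $\xi$ is monotone with values in $[0,1]$, so $\xi$ has length at most $n$ there. Hence

$$\int_I\frac{dr}{\varphi(r)}\le Nn. \tag{7}$$

*Step 3: charging steps to the integral.* Put $r_t=f(x_t)$ and $\delta_t=\|x_{t+1}-x_t\|$. Minimality of $x_{t+1}$ gives $r_t-r_{t+1}\ge\omega\delta_t^2$. It also gives, for $y\in X$,

$$f(x_{t+1})-f(y)\le\omega\|y-x_{t+1}\|\,(2\delta_t+\|y-x_{t+1}\|).$$

Therefore $\varphi(r_{t+1})\le2\omega\delta_t+\tau$.

Call $t\ge1$ *regular* if $\delta_t>0$ and $[r_{t+1},r_t]$ avoids $Z$. The intervals with $\delta_t>0$ have positive length and disjoint interiors, so each point of $Z$ lies in at most two of them. The non-regular steps, including $t=0$, thus have total length at most $(2N+1)\sqrt n$.

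For regular $t$, the function $\varphi$ is monotone on $[r_{t+1},r_t]$, so it is bounded by its larger endpoint value. Hence $\varphi\le2\omega B_t$ there, where $B_t=\delta_{t-1}+\delta_t+\tau/(2\omega)$. By (7),

$$\sum_{t\text{ regular}}\delta_t^2/B_t\le2Nn .$$

*Step 4: summation.* Fix $T$ and let $D=\sum_{t<T}\delta_t$. Expanding $(\delta_t-B_t/4)^2\ge0$ gives $\delta_t^2/B_t\ge\delta_t/2-B_t/16$. Summing over regular $t<T$,

$$\frac{D-(2N+1)\sqrt n}{2}-\frac D8-\frac{T\tau}{32\omega}\le2Nn .$$

Neither $D$ nor $N$ depends on $\tau$. Letting $\tau\downarrow0$ gives $D\le10Nn$ for every $T$. □

## A.3 Proof of Theorem 1

*(a)* Branch values solve linear systems whose coefficients are rational functions of the policy and the data. By Assumption 2 and fact 1, the surrogates form one definable family indexed by $z=(\theta,\ell,c,d_0,\mathcal S_0,b,\gamma,\beta)$. Lemma 2 gives $\sum_t\delta_t\le L$, so $\delta_{\bar t}\le L/T$.

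Since $F_\beta\ge0$, Lemma 1(iii) also gives $\delta_{\bar t}^2\le\Delta_0/(\omega T)$. By Lemma 1(ii) and (iii), for $t>\bar t$,

$$F_\beta(\pi^t)\le F_\beta(\pi^{\bar t+1})\le\min\{\Delta_0,\ J^\star/\beta+E_T\}.$$

Both claimed inequalities follow from the definition of $F_\beta$. If $T\ge2CL\sqrt{2|\mathcal S|}\,\omega H\epsilon^{-2}$, then $\beta E_T\le\epsilon$ and $J^\star/\beta+E_T\le2\epsilon$.

*(b)* We use the standard recursion for gradient-dominated objectives (see Xiao, 2022). Put $a_t=F_\beta(\pi^t)-J^\star/\beta$ and $R=8C^2|\mathcal S|\omega$. The sequence $a_t$ is nonincreasing. It is at most $1$, because feasibility forces $b\ge0$. At a nondegenerate iterate, Lemma 1 gives $a_t\le2C\omega\sqrt{2|\mathcal S|}\,\delta_{t-1}$. If moreover $a_t>0$, then $a_{t-1}-a_t\ge a_t^2/R$.

Let $t_1<\dots<t_k$ index nondegenerate iterates that fail the guarantee, and let $\alpha_i=a_{t_i}$. Then $\alpha_i>\epsilon/\beta$, and $\alpha_{i-1}\ge\alpha_i+\alpha_i^2/R$ for $i\ge2$. Thus

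$$\frac1{\alpha_i}-\frac1{\alpha_{i-1}}\ge\frac1{R+\alpha_i}\ge\frac1{R+1}.$$

Summing gives $(k-1)/(R+1)\le\beta/\epsilon=H\epsilon^{-2}$.

*(c)* Take one state, two actions with losses $4\epsilon/H$ and $0$, $c\equiv0$, and $b=1/2$. If $p$ is the probability of the first action, then $J=4\epsilon p$ and $J^\star=0$. Only the single reward branch is ever active, and $C=1$. The update (2) minimizes $4\epsilon p/\beta+2\omega(p-p_t)^2$, so

$$p_{t+1}=\big(p_t-\epsilon^2/(\omega H)\big)_+ .$$

Moving from $p_0=1$ to $p\le1/4$ takes at least $\frac34\omega H\epsilon^{-2}=3\gamma H^4\epsilon^{-2}$ iterations. □

## A.4 Proofs of Theorem 2 and Corollary 1

**Lemma 3** (Correctness of the test). *If Test($\eta$) accepts, then $W(\pi_\eta)\le b+\gamma^K$ and $u^{\pi_\eta}\le\bar u+H\eta$. If $\Pi_\eta$ contains a feasible policy, then Test($\eta$) accepts.*

*Proof.* The sweep operator is a monotone $\gamma$-contraction and $v_1\le\mathbf 1=v_0$, so $v_k$ is nonincreasing. For finite $K$,

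$$\mathcal T_c^{\pi_\eta}v_K\le\mathcal T_c^{\pi_\eta}v_{K-1}=v_K .$$

Iterating gives $v^{\pi_\eta}\le v_K$. For $K=\infty$ this holds with equality. The safety bound follows.

Membership in $\Pi_\eta$ means $\mathcal T_r^{\pi_\eta}\bar u\le\bar u+\eta$. For scalars $x$, we have $\mathcal T_r^\pi(u+x)=\mathcal T_r^\pi u+\gamma x$. By induction,

$$(\mathcal T_r^{\pi_\eta})^k\bar u\le\bar u+\eta\sum_{i<k}\gamma^i .$$

Letting $k\to\infty$ gives the reward bound.

Finally, let $\pi\in\Pi_\eta$ be feasible. Induction gives $v_K\le(\mathcal T_c^\pi)^K\mathbf 1\le v^\pi+\gamma^K$, so the test accepts. □

*Proof of Theorem 2.* Fix a feasible $\pi$ and put

$$\eta(\pi)=\max_s(\mathcal T_r^\pi\bar u-\bar u)(s)\in[-H,H].$$

By Lemma 3, every $\eta\ge\eta(\pi)$ is accepted, including $H$. So throughout the algorithm $\eta_+$ is accepted and $\eta_-\le\eta(\pi)$. After $t$ iterations, $\eta_+-\eta_-=2^{1-t}H$. Lemma 3 gives the safety claim and

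$$u^{\hat\pi^t}\le\bar u+H\eta_+\le\bar u+H\eta(\pi)+2^{1-t}H^2. \tag{8}$$

Let $m$ and $M$ be the smallest and largest entries of $u^\pi-\bar u$. Since $\bar u\le u^\pi-m$,

$$\mathcal T_r^\pi\bar u\le u^\pi-\gamma m\le\bar u+M-\gamma m .$$

Thus $\eta(\pi)\le M-\gamma m$. Using $1+\gamma H=H$,

$$\bar u+H\eta(\pi)\le u^\pi-m+H(M-\gamma m)=u^\pi+H(M-m). \tag{9}$$

Together with (8), this proves (4).

For (5), choose $\pi$ attaining (3). The condition on $\bar u$ gives $m\ge0$ and $M\le\Lambda+\epsilon/(2H)$, so $\eta(\pi)\le\Lambda+\epsilon/(2H)$. Substitute this in (8), and use $\bar u\le u^\circ\le u^{\hat\pi^T}$ and $2^{1-T}H^2\le\epsilon/2$. The bound on $J$ follows from $d_0^\top u^\circ\le J^\star$. □

*Proof of Corollary 1.* The span is a norm on $\operatorname{range}(\Psi)/\mathbb R\mathbf 1$, which has dimension at most $d-1$. The image of $\mathcal V$ lies in the ball of radius $H$. By volume comparison, a maximal $\epsilon/(2H)$-separated subset of $\mathcal V$ has at most $(1+4H^2/\epsilon)^{d-1}$ elements. By maximality it is an $\epsilon/(2H)$-net.

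Run Algorithm 1 from each element, and return the output with the smallest certificate $d_0^\top\bar u+H\eta_+$. Each certificate bounds the corresponding $J$ by (8). Some reference satisfies $\operatorname{sp}(u^{\pi^\star}-\bar u)\le\epsilon_{\rm app}+\epsilon/(2H)$. By (8) and (9), its certificate is at most $J^\star+H\epsilon_{\rm app}+\epsilon$. □

## A.5 Proof of Proposition 1

Lemma 1(ii) gives $W(\pi)-b\le(J^\star+\epsilon)/\beta\le2\epsilon$. Choose an active branch $j$ with $C_j(\pi)\le C$.

*Case 1: $j$ is a peak branch.* Feasibility of $\pi^\star$ gives $\psi_j(\pi^\star)\le0$. By Lemma 1(ii), $J(\pi)/\beta\le F_\beta(\pi)\le\epsilon/\beta$. For each state, $\kappa\langle\pi_s,\ell(s,\cdot)\rangle\le J(\pi)\le\epsilon$. Hence $0\le u^\circ\le u^\pi\le H\epsilon/\kappa$.

*Case 2: $j$ is a reward branch.* Both occupancies have mass $H$, so $C\ge C_j(\pi)\ge1$ and $\beta\mathcal G(\pi)\le\epsilon$. Let $P^\pi$ have rows maximizing $p^\top u^\pi$. Its reward branch is also active and has action value $Q_ru^\pi/\beta$. The formula for $\mathcal G$ in Lemma 1(ii), applied to this branch, gives

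$$u^\pi(s)-\min_aQ_ru^\pi(s,a)\le\epsilon/\kappa\qquad\text{for all }s.$$

Thus $\mathcal T_r^{\pi^\circ}u^\pi\ge u^\pi-\epsilon/\kappa$. Iterating gives $u^\circ\ge u^\pi-H\epsilon/\kappa$.

For the last claim, take such policies along a sequence $\epsilon\downarrow0$. By compactness and continuity, a limit point is feasible and has value $u^\circ$. □

# B PROOFS OF THE NEGATIVE RESULTS

In both constructions, $\perp$ is an absorbing state with $\ell=c=0$.

## B.1 Proof of Proposition 2

Take states $o,x,y,\perp$, with $\gamma=1/2$, $b=1/4$, $d_0=\mathbf e_o$ and $\mathcal S_0=\{o\}$. At $o$, both actions have $\ell=c=0$ and lead to $x$ or $y$ with equal probability. The remaining actions are as follows.

| State | Probability of action | $\ell$ | $c$ | Next state |
|---|---|---|---|---|
| $x$ | $p$ | $3/4$ | $1/2$ | $y$ |
| $x$ | $1-p$ | $0$ | $1$ | $\perp$ |
| $y$ | $q$ | $1$ | $0$ | $\perp$ |
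| $y$ | $1-q$ | $0$ | $1/2$ | $\perp$ |

*Values.* We have $v^\pi(y)=(1-q)/2\le1/2$, and so $v^\pi(x)=1-p/2$. Also $u^\pi(y)=q$ and $u^\pi(x)=p(3/4+q/2)$. Therefore

$$W-b=\frac{1-p-q}{8},\qquad J=\frac f4,\qquad f=p+q+\frac p2\Big(q-\frac12\Big).$$

On the feasible set, $f\ge\frac34(p+q)\ge\frac34$, with equality at $(1,0)$. Thus $J^\star=3/16$.

*Coverage.* The reward occupancy is $(1,\frac14,\frac14+\frac p8,\frac12-\frac p8)$, so its ratio is at most $3/2$. The peak branch with $\sigma=1$ only at $o$ always attains $W$, and its occupancy does not depend on the policy. Hence $C\le3/2$.

*A spurious minimum.* Let $q_\beta=\beta/(\beta+2)$. The point $(0,q_\beta)$ lies on the kink. If $F_\beta(p,q)\le F_\beta(0,q_\beta)$, then $f\le q_\beta\le p+q$. For $q>1/2$ this forces $(p,q)=(0,q_\beta)$, so the point is a local minimizer. It is not global, because $F_\beta(1,0)=3/(16\beta)<q_\beta/(4\beta)$.

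*Trapping.* Start at the feasible point $(0,1)$. By descent, every iterate has $F_\beta\le1/(4\beta)$. Hence $f\le1$ and $p+q\ge1-2/\beta\ge0.99$. No iterate has $q\in[5/8,7/8]$, since that would give

$$f\ge0.99+\tfrac12(0.99-q)(q-\tfrac12)>1.01 .$$

Also $\omega=16$, so $\delta_t^2\le1/(64\beta)$ and each step changes $q$ by less than $1/4$. The iterates cannot cross the excluded interval, so $q>7/8$ forever. Then $f\ge p+q\ge0.99$, and $J-J^\star\ge0.06$. □

## B.2 Proof of Theorem 3

We use the following theorem of Feige (1998). Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses.

*Constants.* For $\rho\in(0,1/6)$ put

$$H_\rho=\frac{1-3\rho}{1-\gamma(1-\rho)(1-3\rho)},\qquad g_\rho=\frac\alpha8(H_\rho-1)-3\rho .$$

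As $\rho\downarrow0$, we have $H_\rho\to H$. Fix a rational $\rho$ with $H_\rho>\lambda$ and $g_\rho>0$, and then fix

$$0<\epsilon_0<\min\{\gamma\rho^2,\ H_\rho-\lambda,\ \gamma g_\rho\}.$$

*Construction.* Take a formula with $n$ variables and $5n/3$ clauses. Regard the clauses as triples of literals, and add the triple $(x,\bar x,\bar x)$ for each variable $x$. This gives $M=8n/3$ triples. The states are the triples, the literals, and $\perp$. Let $\mathcal S_0$ be the set of triples, let $d_0$ be uniform on it, and set $b=\gamma(1-\rho(1-2\rho))$.

- At a triple, action $i\in\{1,2,3\}$ has $\ell=c=0$. It leads to entry $i$ with probability $1-2\rho$ and to each other entry with probability $\rho$.
- At a literal $z$, the action *pay* has $\ell=1$ and $c=1-\rho$. It leads to $\bar z$ with probability $1-\rho$ and to $\perp$ otherwise.
- The other two actions at a literal have $\ell=0$ and $c=1$, and lead to $\perp$.

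Never paying has zero loss, so $u^\circ=0$. Let $p_z$ be the probability of paying at $z$. After paying, the expected next peak value is at most $1-\rho$, which equals the current cost. Therefore

$$v^\pi(z)=1-\rho p_z,\qquad u^\pi(z)=p_z\big(1+\gamma(1-\rho)u^\pi(\bar z)\big). \tag{10}$$

So losses accumulate along the cycle between $z$ and $\bar z$, while the peak value ignores that cycle.

At a triple, let $\bar p$ be the mean of $p_z$ over the next state. The peak value there is $\gamma(1-\rho\bar p)$, so feasibility means $\bar p\ge1-2\rho$ at every triple. Paying everywhere is strictly feasible.

*Satisfiable formulas.* Pay exactly at the true literals of a satisfying assignment, and choose a true entry at each triple. This policy is feasible. By (10), $u^\pi\le1$ at literals and $u^\pi\le\gamma$ at triples. Hence $\Lambda\le1$ and $J^\star\le\gamma$.

*Formulas far from satisfiable.* Let $\pi$ be $\epsilon_0$-safe. Then $\bar p\ge1-3\rho$ at every triple. Call $z$ *heavy* if $p_z\ge1-3\rho$. Every triple contains a heavy literal, and the added triples ensure that every variable has one. Form an assignment by making one heavy literal of each variable true.

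A violated clause contains a heavy false literal, so one of its variables has both literals heavy. At least $5\alpha n/3$ clauses are violated, and each variable occurs in five clauses. Thus at least $\alpha n/3$ variables have both literals heavy.

For such a variable $x$, put $m=\min\{u^\pi(x),u^\pi(\bar x)\}$. By (10),

$$m\ge(1-3\rho)\big(1+\gamma(1-\rho)m\big),$$

so $m\ge H_\rho$. This gives $\|u^\pi-u^\circ\|_\infty>\lambda+\epsilon_0$.

Every triple has $u^\pi\ge\gamma\bar p\ge\gamma(1-3\rho)$. The added triples of the doubly heavy variables form at least an $\alpha/8$ fraction of all triples, and each has $u^\pi\ge\gamma H_\rho$. Hence

$$J(\pi)\ge\gamma(1+g_\rho)>\gamma+\epsilon_0 .$$

*Deciding the formula.* On a satisfiable formula, an algorithm with the first guarantee returns a policy with $\|u^\pi\|_\infty\le\lambda+\epsilon_0$. An algorithm with the second returns one with $J(\pi)\le\gamma+\epsilon_0$. Neither can happen on a formula that is far from satisfiable. Since $u^\pi$ is computed by solving a linear system, either algorithm would decide the gap problem in polynomial time.

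*Coverage.* Under every policy, the reward occupancy satisfies the following bounds.

- It equals $1/M$ at each triple.
- It lies in $[\gamma\rho/M,\ 6\gamma H/M]$ at each literal. Indeed, every literal occurs in its added triple, and every variable occurs in six triples.
- It lies in $[\rho\gamma^2H,\ \gamma^2H]$ at $\perp$.

So $\kappa>0$, and the reward branch has ratio at most $6H/\rho$.

Whenever the peak term is active, so is the branch that starts at a worst triple and has $\sigma=1$ only at triples. Its occupancy is $1$ at that triple, lies in $[\gamma\rho,\gamma]$ at each of its literals, and vanishes elsewhere. Its ratio is at most $1/\rho$. Hence $C\le C_0:=6H/\rho$ for every $\beta$. □
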